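# Gaussian equivalence of the empirical distribution for periodic diffusion

Claude

*Autonomous unpublished manuscript*

A stationary diffusion on the $d$-dimensional torus, with unit diffusion coefficient and unknown smooth drift, is run on $[0,T]$, and only its empirical distribution is recorded. For $d\le3$ we prove that this observation is asymptotically equivalent, in Le Cam's sense, to the Gaussian vector which the central limit theorem assigns to a slowly growing number of its Fourier coefficients. The equivalence is uniform over every $C^\infty$-bounded set of drifts, and reversibility is not assumed. Hence the Gaussian approximation gives the exact asymptotic risks in all decision problems with bounded loss. For $d\ge4$ the equivalence fails, already for constant drifts.

*Keywords:* asymptotic equivalence; diffusion process; empirical distribution; intersection local time; minimax bound.

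## 1. Introduction

Our subject is the information about an ergodic diffusion contained in its empirical distribution
$$\hat\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt$$
as $T\to\infty$. Kutoyants (1997) showed that, for a scalar diffusion, $\hat\mu_T$ estimates the stationary distribution function at a point efficiently. His argument has two halves, a Gaussian lower bound and a central limit theorem. Functional versions were given by Negri (1998), van der Vaart and van Zanten (2005) and Aeckerle-Willems and Strauch (2018) on the line, and by Nickl and Ray (2020) and Deo (2022) on the torus. We ask whether the Gaussian approximation describes $\hat\mu_T$ correctly in *all* statistical problems at once. For smooth periodic diffusions in dimension $d\le3$, we first prove that no procedure based on $\hat\mu_T$ asymptotically beats the Gaussian risks, and then that all these risks are attained. For $d\ge4$ the first assertion is false.

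Equivalence to a Gaussian model was established by Nussbaum (1996) for independent observations, and by Dalalyan and Reiss (2006, 2007) for the whole trajectory of a diffusion with gradient drift. There the empirical distribution, with the end points of the path, is sufficient, and the Gaussian model is a shift. For a general drift neither is true. The likelihood of $\hat\mu_T$ is an average over all paths with a given occupation measure, and the part of the drift not determined by the invariant law appears in the limiting covariance. Moreover, a limit theorem for a statistic does not bound the information in it. Indeed, the occupation measure of Brownian motion determines its range and end point for $d\ge2$, and the whole path for $d\ge4$ (Pemantle *et al.* 2001).

We use two operations which change the path and preserve $\hat\mu_T$: exchanging two pieces with the same ends, and reversing a loop. The first was used for Markov chains by Diaconis and Freedman (1980), and the second was pointed out by Pemantle *et al.* (2001). Both are related to the rewiring of loop soups in Werner (2016). With their help we show that the score of $\hat\mu_T$, in a direction preserving the invariant law, is asymptotically a quadratic function of its Fourier coefficients.

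Let $X$ be the stationary solution on $\mathbb T=\mathbb R^d/\mathbb Z^d$ of
$$dX_t=S(X_t)\,dt+dW_t. \tag{1}$$
The drift belongs to a set $\Theta$ with $\sup_\Theta\|S\|_{C^k}<\infty$ for every $k$. Passing to the closure, we take $\Theta$ compact in $C^\infty$. The generator is $L=\frac12\nabla^2+S\cdot\nabla$. The invariant density $f$ is smooth, positive and continuous in $S$. Put
$$S^0=\tfrac12\nabla\log f .$$
Then $\operatorname{div}\{f(S-S^0)\}=0$, and the time-reversed process has drift $2S^0-S$. If $\operatorname{div}(fH)=0$, the drift $S+H$ also has invariant density $f$.

We recall some standard facts, with constants $C$ uniform over bounded sets of drifts. Let $p_t(x,y)$ and $q_t(x-y)$ be the transition densities of $X$ and of Brownian motion on $\mathbb T$. Then
$$p_t(x,y)\le Cq_{2t}(x-y)\quad(t>0),\qquad |p_t(x,y)/f(y)-1|\le Ce^{-t/C}\quad(t\ge1), \tag{2}$$
and for $t\ge1$ the kernel $p_t$ is continuous in $S$ in the uniform norm. So parts of the path separated by a time $t\ge1$ have joint density $1+O(e^{-t/C})$ with respect to the product of their laws. In particular, if $\Phi$ depends on a time interval of fixed length and $\theta_t$ is the shift,
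$$\operatorname{Var}\int_0^T\Phi\circ\theta_t\,dt\le CT\,\mathbf E\Phi^2. \tag{3}$$
The equation $-Lu=g-\int gf$ has a solution $u_g$ with $\|u_g\|_{C^1}\le C\|g\|_\infty$. By Itô's formula,
$$G_T(g):=T^{1/2}\Big(\int g\,d\hat\mu_T-\int gf\Big)=T^{-1/2}\int_0^T\nabla u_g(X_t)\cdot dW_t+O(T^{-1/2}\|g\|_\infty). \tag{4}$$

Let $e_1,e_2,\dots$ be the non-constant real orthonormal trigonometric functions, ordered by the length of their frequency. We identify $G_T$ with $(G_T(e_i))_i\in\mathbb R^{\mathbb N}$. It converges in law to the centred Gaussian measure $\mathcal N_S$ with covariance $\Sigma_{ij}=\int\nabla u_{e_i}\cdot\nabla u_{e_j}\,f$. This remains true when the drift depends on $T$ and tends to $S$.

Fix $0<\vartheta\le1/(100d)$ and put $n=T^\vartheta$. Let $e_1,\dots,e_m$ be the functions with frequency of length at most $n$, so that $m\le Cn^d$. Let $\Pi$ be the projection on the span of $1,e_1,\dots,e_m$. The *Gaussian model* consists in observing
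$$Y=\Pi f+T^{-1/2}\sum_{i\le m}G_ie_i,\qquad G\sim\mathcal N_S. \tag{5}$$
Its empirical counterpart is the slightly randomized projection estimator
$$\tilde f=\Pi\hat\mu_T+\tau T^{-1/2}\zeta,\qquad \tau=T^{-1/8}, \tag{6}$$
where $\zeta$ is an independent standard Gaussian vector in the span of $e_1,\dots,e_m$.

## 2. Lower bound

We allow the statistician to see the end points too, and write $\omega_T=(X_0,X_T,\hat\mu_T)$. For a measure, $\|\cdot\|$ is the total variation norm.

**Theorem 1.** *Let $d\le3$. There are Markov kernels $K_T$, not depending on $S$, such that*
$$\lim_{T\to\infty}\sup_{S\in\Theta}\|K_T\mathcal L_S(Y)-\mathcal L_S(\omega_T)\|=0. \tag{7}$$
*Consequently, for any loss functions $l_T$ with values in $[0,1]$,*
$$\inf_{\phi}\sup_{S\in\Theta}\mathbf E_S\,l_T(\phi(\omega_T),S)\ \ge\ \inf_{\phi}\sup_{S\in\Theta}\mathbf E_S\,l_T(\phi(Y),S)-o(1),$$
*where the infima are over all randomized decision rules.*

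The main step is to find the likelihood ratio between $S$ and $S^0$.

**Theorem 2.** *Let $d\le3$ and $S_T\to S$ in $C^\infty$. Let $\Lambda_T$ be the likelihood ratio of $\omega_T$ under $S_T$ against $S_T^0$. Then $\mathcal N_S$ and $\mathcal N_{S^0}$ are equivalent and, under $S^0_T$,*
$$(G_T,\Lambda_T)\Rightarrow(G,\Lambda(G)),\qquad G\sim\mathcal N_{S^0},\quad \Lambda=d\mathcal N_S/d\mathcal N_{S^0}.$$

This rests on the following lemma, which is proved in the Appendix.

**Lemma 1.** *Let $d\le3$, let $S$ and $H$ be smooth with $\operatorname{div}(fH)=0$, and put*
$$\Delta_T=\mathbf E\Big(\int_0^TH(X_t)\cdot dW_t\,\Big|\,\omega_T\Big).$$

*(a) $\mathbf E\Delta_T^2\le C$ for all $T$, uniformly over $C^\infty$-bounded sets of $S$ and $H$.*

*(b) Let $S$ and $H$ depend on $T$ and converge in $C^\infty$. For every $\varepsilon>0$ there is a polynomial $p$ of degree at most two, in finitely many variables, such that $\limsup_T\mathbf E|\Delta_T-p(G_T)|\le\varepsilon$.*

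**Proof of Theorem 2.** For $0\le h\le1$ let $\mathbf P_h$ be the law of $\omega_T$ under the drift $S_T^0+hH_T$, where $H_T=S_T-S_T^0$. Let $\mathcal N_h$ be the Gaussian law for the limit of this drift. The initial distribution does not depend on $h$. So Girsanov's formula gives, for bounded $F(\omega_T)$,
$$\frac{d}{dh}\mathbf E_hF=\mathbf E_hF\Delta_{T,h},$$
with $\Delta_{T,h}$ as in Lemma 1. Hence $\|\mathbf P_h-\mathbf P_{h'}\|\le C|h-h'|$.

Put $B_T=\Lambda_T/(1+\Lambda_T)$. By tightness and a diagonal argument, every sequence $T\to\infty$ has a subsequence along which, for all $h$, the law of $(G_T,B_T)$ under $\mathbf P_h$ converges to a law $\mathbf Q_h$ on $\mathbb R^{\mathbb N}\times[0,1]$. Its first marginal is $\mathcal N_h$.

For fixed $h$, the polynomials of Lemma 1(b) form a Cauchy family in $L^1(\mathcal N_h)$ as $\varepsilon\to0$. Call their limit $\Delta^h$. The coordinates of $G_T$ have bounded fourth moments by (4). Therefore, for bounded continuous $\varphi$,
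$$\mathbf E_h\varphi(G_T,B_T)\Delta_{T,h}\to\mathbf Q_h(\varphi\Delta^h).$$
By Lemma 1(a) this gives $\|\Delta^h\|_{L^2(\mathcal N_h)}\le C$. By dominated convergence it also gives
$$\mathbf Q_h(\varphi)-\mathbf Q_{h'}(\varphi)=\int_{h'}^h\mathbf Q_r(\varphi\Delta^r)\,dr. \tag{8}$$
A monotone class argument extends (8) to bounded Borel $\varphi$.

A limit in probability of Gaussian polynomials of degree at most two lies in the Wiener chaos of order at most two. Such a variable has exponential tails on the scale of its $L^2$ norm (Janson 1997, Chapter 6). Thus
$$\mathcal N_h\big((|\Delta^h|-\lambda)_+\big)\le Ce^{-\lambda/C},\qquad\lambda>0. \tag{9}$$

We use the following form of Osgood's uniqueness criterion. Let $y\ge0$ be continuous on $[0,1]$ and satisfy
$$|y(h)-y(h')|\le\int_{h'}^h\{\lambda y(r)+Ce^{-\lambda/C}\}\,dr\qquad(h'<h,\ \lambda>0). \tag{10}$$
If $y(h_0)=0$, then $y\equiv0$. Indeed, Gronwall's inequality gives $y(h)\le Ce^{\lambda|h-h_0|-\lambda/C}$. Letting $\lambda\to\infty$ gives $y=0$ within distance $1/C$ of $h_0$, and we iterate.

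By (8) and (9), the function $y(h)=\mathbf Q_h(A)$ satisfies (10) for every Borel set $A$. So the $\mathbf Q_h$ are all equivalent, and so are the $\mathcal N_h$.

Next let $\tilde{\mathbf Q}_h(dg,db)=\mathcal N_h(dg)\mathbf Q_0(db\mid g)$. Since $\Delta^r$ depends only on $g$, these laws also satisfy (8). Hence $y(h)=\|\mathbf Q_h-\tilde{\mathbf Q}_h\|$ satisfies (10), and $y(0)=0$. We conclude that $\mathbf Q_1=\tilde{\mathbf Q}_1$, that is, $d\mathbf Q_1/d\mathbf Q_0=\Lambda(g)$.

Finally, the identity $(1-B_T)\,d\mathbf P_1=B_T\,d\mathbf P_0$ passes to the limit as $(1-b)\,d\mathbf Q_1=b\,d\mathbf Q_0$. Thus $b=\Lambda(g)/(1+\Lambda(g))$ almost surely under $\mathbf Q_0$, whichever subsequence was chosen. □

**Proof of Theorem 1.** By Lemma 2 below, whose proof does not use this section, it is enough to prove (7) with $\tilde f$ in place of $Y$.

Let $\nu$ be the joint law of $(\omega_T,\tilde f)$ under the zero drift, and let $\pi_S$ be the density with respect to $\nu$ of the joint law under $S$. Put
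$$v=\tfrac12\log f,\qquad V=\tfrac12\nabla^2v+\tfrac12|\nabla v|^2.$$
The Girsanov and Itô formulae give
$$\pi_{S^0}=\exp\Big\{v(X_0)+v(X_T)-T\int V\,d\hat\mu_T\Big\}.$$
When $\tilde f>0$, define $\tilde v$ and $\tilde V$ in the same way from $\tilde f$, and put
$$h_T=\chi_{\{\|\zeta\|_2\le n^2\}}\exp\{\tilde v(X_0)+\tilde v(X_T)+\tau T^{1/2}\langle\zeta,\tilde V\rangle\}.$$
Otherwise put $h_T=0$. This is a function of $(\omega_T,\tilde f)$ which does not involve $S$ and is bounded for fixed $\tilde f$. Let $K_T(\tilde f,d\omega)$ be the normalization of $h_T\,\nu(d\omega\mid\tilde f)$, chosen arbitrarily when this measure vanishes.

By compactness it suffices to prove the convergence along drifts $S=S_T$ converging in $C^\infty$. Since $\Theta$ is bounded in $C^\infty$, both $T\|V-\Pi V\|_\infty$ and $T\|f-\Pi f\|_{C^2}$ tend to zero. By (3) and Bernstein's inequality for trigonometric polynomials,
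$$\|\tilde f-\Pi f\|_{C^2}=O_P(n^2mT^{-1/2}).$$
Therefore the events $A=\{\|\tilde f-f\|_{C^2}\le n^6T^{-1/2}\}$ and $\{\|\zeta\|_2\le n^2\}$ have probability tending to one under $S^0$. On their intersection,
$$\|\tilde v-v\|_\infty\le Cn^6T^{-1/2},\qquad \tau T^{1/2}|\langle\zeta,V-\tilde V\rangle|\le C\tau n^8\to0.$$
By (6) we have there, uniformly,
$$\pi_{S^0}=\{1+o(1)\}\,e^{-T\langle\tilde f,V\rangle}h_T. \tag{11}$$

The variables $\Lambda_T$ and their limit in Theorem 2 have mean one, so the $\Lambda_T$ are uniformly integrable. Given $\varepsilon>0$, there is therefore a bounded Lipschitz function $\psi\ge0$ of finitely many coordinates with
$$\limsup_T\mathbf E_{S^0}|\Lambda_T-\psi(G_T)|\le\varepsilon.$$
As $\tau\to0$, we may replace $G_T$ here by the Fourier coefficients of $T^{1/2}(\tilde f-f)$. Since $\pi_S=\Lambda_T\pi_{S^0}$, it follows from (11) that $\pi_S$ is within $\varepsilon+o(1)$ in $L^1(\nu)$ of
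$$\chi_A\,\psi\big(T^{1/2}(\tilde f-f)\big)\,e^{-T\langle\tilde f,V\rangle}\,h_T.$$
This is $h_T$ times a function of $\tilde f$. For the finite measure with this density, the conditional law of $\omega_T$ given $\tilde f$ is exactly $K_T$. Hence
$$\|K_T\mathcal L_S(\tilde f)-\mathcal L_S(\omega_T)\|\le2\varepsilon+o(1),$$
which proves (7). Composing a decision rule with $K_T$ gives the bound on risks. □

Theorem 1 is one half of the following notion, due to Le Cam (1986).

**Definition.** Two families of observations are *asymptotically equivalent* on $\Theta$ if each can be obtained from the other by Markov kernels not depending on $S$, with an error in total variation which tends to zero uniformly on $\Theta$.

## 3. Empirical distribution

The Gaussian risks are attained by applying the Gaussian decision rules to $\tilde f$.

**Lemma 2.** *In every dimension, $\sup_{S\in\Theta}\|\mathcal L_S(\tilde f)-\mathcal L_S(Y)\|\to0$.*

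**Proof.** We use the standard device of completing the bracket of a martingale, together with the bound
$$\|N(a,A)-N(b,B)\|\le C|A^{-1/2}(a-b)|+C\|A^{-1/2}BA^{-1/2}-I\|_{HS}. \tag{12}$$
Let $M_t\in\mathbb R^m$ have coordinates $T^{-1/2}\int_0^t\nabla u_{e_i}\cdot dW$, and let $\Sigma$ denote the $m\times m$ covariance matrix. By (3),
$$\mathbf E\|\langle M\rangle_T-\Sigma\|_{HS}\le CmT^{-1/2}.$$

Stop $M$ at the first time $\rho$ at which $\Sigma+\tau^2I-\langle M\rangle_t$ is singular, or at $T$ if this comes earlier. Given the path, draw
$$M'\sim N(M_\rho,\ \Sigma+\tau^2I-\langle M\rangle_\rho).$$
The bounded martingale $\exp(i\,z\cdot M_{t\wedge\rho}+\frac12z^\top\langle M\rangle_{t\wedge\rho}z)$ shows that $M'$ has exactly the law $N(0,\Sigma+\tau^2I)$.

We have $\rho=T$ when $\|\langle M\rangle_T-\Sigma\|_{HS}\le\tau^2/2$. By (4), given the path, the coefficients of $T^{1/2}(\tilde f-\Pi f)$ have the law $N(M_T+r,\tau^2I)$ with $|r|\le C(m/T)^{1/2}$. Applying (12) conditionally, we find that their distance in variation from $M'$ is at most $CmT^{-1/2}\tau^{-2}\to0$.

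For $g$ in the span of $e_1,\dots,e_m$, integration by parts gives
$$\|g\|_2^2=-\int g\,Lu_g\le Cn\|g\|_2\|\nabla u_g\|_2.$$
Thus $\Sigma\ge C^{-1}n^{-2}I$. By (12), the distance between $N(0,\Sigma+\tau^2I)$ and $N(0,\Sigma)$ is at most $C\tau^2n^2m^{1/2}\to0$. □

**Theorem 3.** *(i) If $d\le3$, the empirical distribution $\hat\mu_T$ is asymptotically equivalent on $\Theta$ to the Gaussian model (5). So is $\omega_T$.*

*(ii) If $d\ge4$ and $\Theta$ contains the constant drifts $(c,0,\dots,0)$, $1\le c\le2$, then neither equivalence holds.*

**Proof.** Part (i) follows from Theorem 1 and Lemma 2.

For (ii), recall that two independent Brownian motions in $\mathbb R^d$, $d\ge4$, started at different points almost surely do not meet (Dvoretzky *et al.* 1950). Applying this to disjoint time intervals and to all lattice translates, we see that $X$ has no double points on $\mathbb T$. The support of $\hat\mu_T$ is then an arc, and $\hat\mu_T$ gives its time parametrization up to orientation. So $T^{-1}|\int_0^TdX^1_t|=c+O_P(T^{-1/2})$ is a function of $\hat\mu_T$. It separates $c=1$ from $c=1+T^{-1/4}$ with error probabilities tending to zero.

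In (5), on the other hand, $f=1$ and the $G_i$ are independent. The variance at frequency $k$ is
$$\big(\pi^2|k|^2+c^2k_1^2/|k|^2\big)^{-1}. \tag{13}$$
By (12), the distance between the two laws of $Y$ is at most $Cm^{1/2}T^{-1/4}\to0$. So (7) fails even for $\hat\mu_T$. □

**Example.** Let $d=1$ and $S\equiv c$, with $c$ in a bounded interval containing zero. Consider testing reversibility, $c=0$, from $\omega_T$. By (13), the likelihood ratio in the Gaussian model is a decreasing function of $\|Y-1\|_2^2$. Its limit is
$$\Lambda(G)=\frac{\sinh c}{c}\exp\Big(-\frac{c^2}{2}\sum_iG_i^2\Big).$$
So the test which rejects for *small* values of $T\|\tilde f-1\|_2^2$ is asymptotically uniformly most powerful among tests based on $\omega_T$. Its limiting power is read from the law of $\sum_{k\ge1}\xi_k/(\pi^2k^2+c^2)$, with independent $\chi^2_2$ variables $\xi_k$.

## 4. Concluding remarks

Theorem 3 says that, for $d\le3$, all the information in $\hat\mu_T$ lies in the mean and covariance of a Gaussian vector. The mean carries the invariant density, at rate $T^{-1/2}$. The covariance carries information on $S-S^0$, which stays bounded as $T\to\infty$ and which Theorem 2 identifies exactly.

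Some compactness is needed. For the planar drift $S(x)=-x+cx^\perp$, the generator is normal with eigenvalues $-j+ick$, $|k|\le j$. The limiting variances are $2j/(j^2+c^2k^2)$, so the Gaussian limits for $c=0$ and $c\ne0$ are singular. The analogue of Theorem 2 is therefore false in this example.

We have not treated variable diffusion coefficients or drifts of finite smoothness, and the proof gives no rate in (7). It would be interesting to know the smallest smoothness for which the equivalence holds.

## Appendix

Here we prove Lemma 1, so $d\le3$. Let $\mathbf P$ be the law of the stationary process on the whole time axis, and $\mathbf W$ that of stationary Brownian motion. Norms $\|\cdot\|_p$ refer to $\mathbf P$ or $\mathbf P\otimes\mathbf P$. For a time interval $J$, the $\sigma$-field $\mathcal F_J$ is generated by the path on $J$, and $\mathcal G_J$ by its end points and occupation measure. We abbreviate $[0,t]$ to $t$ in these subscripts.

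All constants are uniform over bounded sets of $S$ and $H$. In assertions about limits, $S$ and $H$ depend on $T$ and converge.

A functional of one or two pieces of path of fixed length is called *stable in $L^p$* if, for each $\varepsilon>0$, it is eventually within $\varepsilon$ in $L^p$ of a bounded continuous functional not depending on $T$. On a fixed time interval, the density of $\mathbf P$ with respect to its limit tends to one in every $L^p$. Hence stability follows from convergence in probability together with boundedness in a higher $L^p$. It is preserved by conditional expectations and by approximation in $L^p$ uniform in $T$.

For square integrable progressive $\xi_t$ we have
$$\Big\|\mathbf E\Big(\int_0^T\xi_t\cdot dW_t\,\Big|\,\mathcal G_T\Big)\Big\|_2^2\le\int_0^T\|\mathbf E(\xi_t\mid\mathcal G_t)\|_2^2\,dt. \tag{14}$$
To see this, write a bounded $\mathcal G_T$-measurable $F$ as $\mathbf E(F\mid X_0)+\int\varphi_t\cdot dW_t$. For almost every $t$, $\varphi_t$ is the $L^2$ limit of $\delta^{-1}\mathbf E\{F(W_{t+\delta}-W_t)\mid\mathcal F_t\}$, which is $\mathcal G_t$-measurable by the Markov property. The Cauchy–Schwarz inequality now gives (14).

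### A.1. Exchange of two pieces

Let $\mathbf B^t_{xy}$ be the bridge law multiplied by $p_t(x,y)$. It is weakly continuous in $(x,y)$. Indeed, its finite-dimensional laws are continuous, and tightness follows from (2), applied to each half of the bridge.

So for $0\le s<t<u<v\le T$, the measure $q_\delta(X_s-X_u)q_\delta(X_t-X_v)\mathbf P$ converges weakly as $\delta\to0$ to a measure $\mathbf P^{stuv}$. Under it $X_s=X_u$ and $X_t=X_v$, and the pieces between the four times are conditionally independent bridges. Consequently:

**(E)** *Exchanging $X_{[s,t]}$ and $X_{[u,v]}$ preserves $\omega_T$ and maps $\mathbf P^{stuv}$ to $\mathbf P^{st'u'v}$, where $t'=s+v-u$ and $u'=s+v-t$.*

For independent copies $X,X'$ put $\alpha_\delta(ds,du)=q_\delta(X_s-X'_u)\,ds\,du$. For Brownian motions with $d=2,3$, the field $X_s-X_u'$ has an occupation density on each rectangle, jointly continuous in the space variable and the corners (Geman *et al.* 1984). For $d=1$ this follows from the continuity of local time. Hence, almost surely, $\alpha_\delta$ converges weakly on rectangles to a measure $\alpha$, defined pathwise. By absolute continuity the same holds under $\mathbf P\otimes\mathbf P$.

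For intervals of length at most one,
$$\|\alpha_\delta(I\times J)\|_6\le C|I|^{1/2}. \tag{15}$$
To prove this, let $\mu_I$ be the joint density of $(X_{s_1},\dots,X_{s_6})$ integrated over $I^6$. By Young's inequality, the sixth moment is at most $\|\mu_I\|_{5/3}\|\mu_J\|_{5/2}$, with Lebesgue norms. Ordering the times and using (2) gives
$$\|\mu_I\|_r\le C|I|\Big(\int_0^{|I|}t^{-\frac32(1-1/r)}dt\Big)^5 .$$
This is $C|I|^3$ for $r=5/3$, and is bounded for $r=5/2$.

We also need a weight which brings the process to equilibrium in bounded time. We claim that there are $M\ge1$ and a bounded continuous functional $w(X_{[0,t]})$, vanishing unless $M\le t\le M+2$, such that
$$\int w(X_{[0,t]})\,dt=1\ \text{ on every path},\qquad\int\mathbf B^t_{xy}(w)\,dt=f(y). \tag{16}$$
Take a smooth $\chi_0$ equal to 1 on $[0,M+1]$ and to 0 beyond $M+2$. Take a smooth probability density $\chi_1$ supported in $[M,M+1]$. Put
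$$r(x,y)=\int_0^\infty(1-\chi_0(t))\{p_t(x,y)-f(y)\}\,dt,\qquad \tilde p_t=p_t+\chi_1(t)r,\qquad c_t=\frac{\chi_1'(t)r-\chi_1(t)L_y^*r}{\tilde p_t}.$$
For $M$ large, $\tilde p_t\ge f/2$ on the support of $\chi_1$, by (2). Also $L^*_yr=\int\chi_0'(p_t-f)\,dt$ is bounded and continuous.

Since $\partial_t\tilde p=L_y^*\tilde p+c\tilde p$, the Feynman–Kac formula shows that $\tilde p_t$ is the transition density weighted by $\exp\int_0^tc_s(X_0,X_s)\,ds$. Set
$$\mathcal E_t=\chi_0(t)\exp\int_0^tc_s(X_0,X_s)\,ds,\qquad w=-d\mathcal E_t/dt.$$
The first identity in (16) is clear. For smooth $g$, Itô's formula gives
$$\mathbf E_x\!\int w\,g(X_t)\,dt=g(x)+\mathbf E_x\!\int\mathcal E_tLg(X_t)\,dt=g(x)+\int_0^\infty\mathbf E_xLg(X_t)\,dt=\int gf,$$
which is the second. The weight $w$ is continuous in $S$ in the uniform norm.

**Lemma 3.** *Let $\ell\ge1$, $N=\ell+M+3$, $\phi\in L^4(\mathcal F_\ell)$, and let $I\subset[0,1]$ be an interval. There is a functional $k(X,X')$ of two paths on $[0,N]$ such that:*

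*(i) $\mathbf E\{k(X,\theta_cX)\mid\mathcal G_T\}=0$ for $N+1\le c\le T-N$;*

*(ii) $\bar k:=\int k(\cdot,X')\,\mathbf P(dX')=\phi-|I|^{-1}\int_I\mathbf E(\phi\mid\mathcal F_s)\,ds$;*

*(iii) $\|k\|_2\le C|I|^{-3/8}\|\phi\|_4$;*

*(iv) if $\phi$ is stable in $L^4$, then $k$ is stable in $L^2$.*

**Proof.** First let $\phi$ be bounded and continuous. Put $\Psi(X_{[0,t]})=\phi(X)\,w(X_{[\ell,t]})$, taken to be zero for $t<\ell$. Let $*$ denote concatenation, with the second piece translated to the end of the first. Define
$$\Xi=\frac{\Psi(X_{[0,t]})\,w(X'_{[u,v]})-\Psi(X_{[0,s]}*X'_{[u,v]})\,w(X_{[s,t]})}{f(X_s)f(X_t)}$$
and $k_\delta=\int\Xi\,d\beta_\delta$. Here $\beta_\delta=|I|^{-1}\alpha_\delta(ds,du)\alpha_\delta(dt,dv)$, restricted to $s\in I$, $v\in[N-1,N]$ and $t,u\in[0,N]$. We take $\Xi=0$ unless $s<t$ and $u<v$. Then $\Xi$ is bounded and continuous, and it vanishes unless $t-s$ and $v-u$ lie in $[1,N-1]$.

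By (15), the total mass satisfies $\mathbf E|\beta_\delta|^3\le C|I|^{-3/2}$. Hence $k_\delta$ converges almost surely and in $L^2$ to a limit $k$.

The exchange (E) fixes $s$ and $v$, interchanges the two lengths $t-s$ and $v-u$, and interchanges the two terms of $\Xi$. So $\mathbf EFk_\delta(X,\theta_cX)\to0$ for continuous $F(\omega_T)$. Since $(X,\theta_cX)$ has a bounded density with respect to $\mathbf P\otimes\mathbf P$ on these windows, (i) follows.

For (ii), integrate over $X'$ and let $\delta\to0$. The piece $X'_{[u,v]}$ is then integrated against $f(X_s)\mathbf B^{v-u}_{X_sX_t}$. By (16), the first term gives $\phi$. For the second, (16) and the Markov property at time $\ell$ give
$$\int\mathbf B^\rho_{X_sy}\big(\Psi(X_{[0,s]}*\cdot)\big)\,d\rho=\mathbf E(\phi\mid\mathcal F_s)f(y).$$
Integration of $w(X_{[s,t]})$ over $t$ finishes the calculation.

The same calculation gives $\limsup_\delta\mathbf E\int\Xi^4d\beta_\delta\le C\|\phi\|_4^4$, because $X_t$ has a bounded conditional density given $\mathcal F_s$. By Hölder's inequality,
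$$\mathbf Ek_\delta^2\le\Big(\mathbf E\int\Xi^4d\beta_\delta\Big)^{1/2}\big(\mathbf E|\beta_\delta|^3\big)^{1/2},$$
which proves (iii). The linear map $\phi\mapsto k$ now extends to $L^4$, preserving (i)–(iii).

For a fixed bounded continuous $\phi$, the function $\Xi$ converges uniformly as $T\to\infty$, and $\alpha$ does not depend on the drift. So $k$ converges pathwise and is bounded in $L^3$. With (iii), this proves (iv). □

We draw two consequences. Averaging (i) over $c$ and applying (3) to $k-\bar k$ gives $\|\mathbf E(\bar k\mid\mathcal G_t)\|_2\le C\|k\|_2t^{-1/2}$. For a fixed bounded $\phi$, the variable $\mathbf E(\phi\mid\mathcal F_s)$ tends to $\mathbf E(\phi\mid X_0)$ in $L^2$ as $T\to\infty$ and then $s\to0$. By (ii) and approximation, every $\phi$ stable in $L^2(\mathcal F_\ell)$ therefore satisfies
$$\|\mathbf E(\phi\mid\mathcal G_t)-\mathbf E(\phi\mid X_0)\|_2\to0\qquad(t,T\to\infty). \tag{17}$$

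Second, suppose that $\xi\in L^4(\mathcal F_\ell)$ and
$$\|\mathbf E(\xi\mid\mathcal F_s)\|_4\le Cs^{1/2},\qquad 0\le s\le\ell. \tag{18}$$
Put $I_j=[2^{-j-1},2^{-j}]$ and $\phi_0=\xi$, and let $\phi_{j+1}$ be the average of $\mathbf E(\xi\mid\mathcal F_s)$ over $I_j$. Lemma 3, applied to $\phi_j$ and $I_j$, gives $k_j$ with
$$\bar k_j=\phi_j-\phi_{j+1},\qquad\|k_j\|_2\le C2^{3j/8-j/2}.$$
Thus $k=\sum_jk_j$ satisfies (i), $\bar k=\xi$ and $\|k\|_2\le C$. It is stable in $L^2$ if $\xi$ is stable in $L^4$.

### A.2. Reversal of a loop

Let $a$ be a smooth field with $\operatorname{div}a=0$, to be chosen below. Put $J_t=\int_0^ta(X_s)\cdot dX_s$, which is also a Stratonovich integral. Let $D_t=d\mathbf W/d\mathbf P$ on $\mathcal F_t$, so that $D_0=1/f(X_0)$ and $dD=-DS\cdot dW$. Define
$$\gamma_t(x,y)=\int_0^t\!\!\int q_s(x-z)\,a(z)\cdot\nabla q_{t-s}(z-y)\,dz\,ds,$$
$$\Gamma_t(j,x,y)=jq_t(x-y)+\gamma_t(x,y),\qquad A_t=\{a(x)\partial_j+\nabla_x-S(x)\}\Gamma_t.$$
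For Brownian motion started at $x$, the mean of $J_tg(X_t)$ is $\int\gamma_t(x,y)g(y)\,dy$. From $|\nabla q_t|\le Ct^{-1/2}q_{2t}$ we obtain, for $t\le2$,
$$|\gamma_t|\le Ct^{1/2}q_{2t}(x-y),\qquad|A_t|\le C(1+|j|)t^{-1/2}q_{2t}(x-y). \tag{19}$$

If $a_k$ are the Fourier coefficients of $a$, then $a_k\cdot k=0$ and
$$\gamma_R(x,y)=2\pi i\sum_{k,l}(a_k\cdot l)\,\lambda_{kl}\,e^{2\pi i\{(k+l)\cdot x-l\cdot y\}},\qquad\lambda_{kl}=\int_0^Re^{-2\pi^2\{s|k+l|^2+(R-s)|l|^2\}}ds.$$
So $\gamma$ is smooth for $R>0$. The symmetry $l\mapsto-k-l$ gives $\sum_l(a_k\cdot l)\lambda_{kl}=0$, and hence $\gamma_R(x,x)=0$.

The $k$th coefficient of $(\nabla_x\gamma_R)(x,x)$ is
$$-4\pi^2\sum_l(a_k\cdot l)\lambda_{kl}(k+l).$$
It is orthogonal to $k$. Indeed, $2k\cdot(k+l)=|k+l|^2-|l|^2+|k|^2$ and
$$2\pi^2(|k+l|^2-|l|^2)\lambda_{kl}=e^{-2\pi^2R|l|^2}-e^{-2\pi^2R|k+l|^2},$$
and each resulting sum vanishes by symmetry.

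By convexity, $\lambda_{kl}\le\frac R2(e^{-2\pi^2R|l|^2}+e^{-2\pi^2R|k+l|^2})$. Projecting on $k^\perp$, we see that for $R\ge1$ the coefficient has norm at most
$$4\pi^2R\sum_l|l|^2e^{-2\pi^2R|l|^2}\,|a_k|\le\tfrac12|a_k|.$$
Since $q_R(0)\ge1$ and $\operatorname{div}(fH)=0$, we can solve
$$\int_1^2R\,\{q_R(0)a(x)+(\nabla_x\gamma_R)(x,x)\}\,dR=f(x)H(x) \tag{20}$$
coefficient by coefficient. The solution $a$ is real, smooth, divergence-free and continuous in $fH$.

With this $a$, define
$$Z^{R,r}_t=\{D_rA_{R-r}(J_r,X_r,X_0)\}\circ\theta_{t-r},\qquad\eta_t=\int_1^2\!\!\int_0^RZ_t^{R,r}\,dr\,dR,\qquad\xi_t=H(X_t)-\eta_t.$$
These are functionals of $X_{[t-2,t]}$. We need three properties.

*Moments.* Put $\kappa(x)=\int_0^2t^{-1/2}q_{2t}(x)\,dt$. By (19), $\iint|Z^{R,r}_t|\,dr\,dR$ is bounded by a variable with all moments times
$$1+\int_{1/2}^2\kappa(X_t-X_{t-r})\,dr.$$
Let $g=\int_0^2q_t\,dt$. For $d\le2$ put $b=1$. For $d=3$ put $b(x)=|x|^{-1/2}$, and note that $g\le C|x|^{-1}$ and $\kappa\le C|x|^{-2}$. In both cases $g*(\kappa b)\le Cb$.

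Kac's moment formula then bounds the $p$th moment of $\int_0^2\kappa(X_r)\,dr$, for Brownian motion started at $y$, by $p!\,C^pb(y)$. Since $b$ is integrable, the displayed integral has all moments under $\mathbf W$, and by Girsanov's formula also under $\mathbf P$. So $\iint|Z^{R,r}_t|$ has all moments. The ingredients of $Z$ are continuous in $(S,a)$, so $\xi_t$ is stable in $L^4$.

*Dependence on the recent past.* Regarded as operators, $q_t\gamma_s+\gamma_tq_s=\gamma_{t+s}$. With Bayes' formula this gives
$$\mathbf E(Z_t^{R,r}\mid\mathcal F_{[t-s,t]})=Z_t^{R,r\wedge s}.$$
For $s=0$, equation (20) yields $\mathbf E(\xi_t\mid X_t)=0$. For $r\le1/2$ we have $R-r\ge1/2$, so the smoothness of $A$ gives $\|Z^{R,r}_t-Z_t^{R,0}\|_4\le Cr^{1/2}$. Thus $\xi_t$ satisfies (18), with $\ell=2$, for the process reversed at time $t$.

*Orthogonality to $\mathcal G_T$.* Let $\eta^T_t$ be $\eta_t$ with the integration restricted to $T/2\le t-r\le T-2$. We claim that
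$$\mathbf E\Big(\int_{T/2}^T\eta^T_t\cdot dW_t\,\Big|\,\mathcal G_T\Big)=0. \tag{21}$$
We have $\partial_t\gamma=\frac12\nabla_x^2\gamma+a\cdot\nabla q_t$ and $\gamma_R(x,x)=0$. So Itô's formula gives, for $t<R$,
$$D_t\Gamma_{R-t}(J_t,X_t,X_0)=\int_0^tD_rA_{R-r}(J_r,X_r,X_0)\cdot dW_r.$$
By the stochastic Fubini theorem and the moment bound, the integral in (21) is the $L^2$ limit as $\delta\to0$ of
$$\int_{T/2}^{T-2}\!\!\int_1^2\{D_{R-\delta}\Gamma_\delta(J_{R-\delta},X_{R-\delta},X_0)\}\circ\theta_s\,dR\,ds.$$
The term containing $\gamma_\delta$ is $O(\delta^{1/2})$ in $L^1$, by (19).

Multiply the other term by a continuous $F(\omega_T)$, and replace $F$ by $F_{s+R-\delta}$, where $F_t=\mathbf E(F\mid\mathcal F_t)$. Note that $F_t$ is a continuous function of $t$, $X_0$, $X_t$ and the occupation measure on $[0,t]$.

Given $\mathcal F_s$, the weight $D_{R-\delta}q_\delta$ turns the next piece into a Brownian loop of duration $R$ based at $X_s$, stopped at time $R-\delta$. Its total mass is $q_R(0)/f(X_s)$. Under the loop law $\sup_t|J_t|$ is integrable. The conditional expectation therefore converges boundedly to the integral of $F_{s+R}J_R$ over loops.

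Reversing the loop preserves its law and $F_{s+R}$, and changes the sign of the Stratonovich integral $J_R$. The limit is thus zero, which proves (21).

### A.3. Proof of Lemma 1(a)

Since $\operatorname{div}(fH)=0$,
$$\int H\cdot dW=\int H\circ dX-\int H\cdot(S-S^0)\,dt.$$
This is unchanged if we reverse time and replace $(S,H)$ by $(2S^0-S,-H)$. Reversal also preserves $\mathcal G_T$ and $G_T$. So in both parts of Lemma 1 it suffices to treat
$$\Delta_T'=\mathbf E\Big(\int_{T/2}^TH\cdot dW\,\Big|\,\mathcal G_T\Big).$$
We may assume $T\ge8N$, where $N=M+5$.

We have $\eta_t^T=\eta_t$ for $T/2+2\le t\le T-2$. Hence
$$\int_{T/2}^T(H-\eta^T_t)\cdot dW_t=\int_{T/2+2}^{T-2}\xi_t\cdot dW_t+B_1+B_2, \tag{22}$$
where $B_1$ and $B_2$ are the integrals over $[T/2,T/2+2]$ and $[T-2,T]$. They are shifts of functionals of $X_{[0,2]}$ and $X_{[0,4]}$, respectively, which are bounded and stable in $L^2$.

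Let $U_t=(X_{t-r})_{0\le r\le N}$. Apply the consequence of (18) to each coordinate of $\xi_t$, for the reversed process. It gives a vector kernel $k$ with $\|k\|_2\le C$, $\bar k(U_t)=\xi_t$ and
$$\mathbf E\{k(U_t,U_u)\mid\mathcal G_t\}=0,\qquad N\le u\le t-N-1.$$
Put $k^0=k-\bar k$ and
$$V_T(k^0)=\int_{T/2+2}^{T-2}\Big\{\frac1{T/4-N}\int_N^{T/4}k^0(U_t,U_u)\,du\Big\}\cdot dW_t.$$
By (14), (21) and (22),
$$\Delta_T'=\mathbf E\{-V_T(k^0)+B_1+B_2\mid\mathcal G_T\}. \tag{23}$$
The kernel $k^0$ is centred in its second variable. So (2) and (3) bound the second moment of the inner average by $C\|k^0\|_2^2/T$. Therefore
$$\|V_T(k^0)\|_2\le C\|k^0\|_2, \tag{24}$$
and (a) follows. □

### A.4. Proof of Lemma 1(b)

*Step 1: the boundary terms.* We have $\mathbf E(B_1\mid X_{T/2})=0$ and $\mathcal G_T\subset\mathcal F_{T/2}\vee\mathcal G_{[T/2,T]}$. So the Markov property and (17) give $\mathbf E(B_1\mid\mathcal G_T)\to0$ in $L^2$.

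For smooth $g$, the martingale integrand of $g(X_T)$ is a gradient evaluated at $X_t$. It is orthogonal to $H(X_t)$, because $\operatorname{div}(fH)=0$. It is orthogonal to $\xi_t$, because $\mathbf E(\xi_t\mid X_t)=0$. By (21) and (22), it follows that $\mathbf E(B_1+B_2\mid X_T)=0$. Hence $\mathbf E(B_2\mid X_T)\to0$, and (17) for the reversed process gives $\mathbf E(B_2\mid\mathcal G_T)\to0$.

*Step 2: linear statistics.* Let $b$ and $c$ be bounded functionals not depending on $T$. Let $\Phi_T$ be either
$$T^{-1/2}\int_N^Tb(U_t)\cdot dW_t\qquad\text{or}\qquad T^{-1/2}\int_N^T\{c(U_t)-\mathbf Ec\}\,dt.$$
We show that for every $\varepsilon>0$ there is a trigonometric polynomial $g$ with
$$\limsup_T\|\mathbf E(\Phi_T\mid\mathcal G_T)-G_T(g)\|_2\le\varepsilon. \tag{25}$$

In the first case, (14) and the reversed form of (17) allow us to replace $b(U_t)$ by $\mathbf E\{b(U_t)\mid X_t\}$. This vector field converges in $L^2$ as $T\to\infty$. By the orthogonal decomposition in $L^2(f)$, it is eventually as close as we wish to $\nabla u+j/f$, with fixed smooth $u$ and $j$ and $\operatorname{div}j=0$.

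By part (a), the field $j/f$ contributes $O(T^{-1/2})$. The field $\nabla u$ contributes $G_T(-Lu)+o(1)$. By (3), we may approximate $-Lu$ by a trigonometric polynomial.

In the second case, apply the martingale representation under the limiting drift. It shows that $c$ is eventually as close as we wish in $L^2$ to $c_0(X_0)+\int_0^N\lambda_r\cdot dW_r$. Here $c_0$ is a fixed trigonometric polynomial and $\lambda$ is a fixed bounded progressive functional of the path. By (3) we may use this approximation. Fubini's theorem then reduces the stochastic integral to the first case, up to $O(T^{-1/2})$ in $L^2$.

*Step 3: reduction to products.* By stability and (24), we may replace $k^0$ in (23) by a finite sum of kernels $b\otimes(c-\mathbf Ec)$, with $b$ and $c$ fixed and bounded. For such a kernel, $V_T$ is, up to $o(1)$ in $L^1$, the product of a statistic of the first type on $[T/2,T]$ and one of the second type on $[0,T/4]$.

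Condition first on
$$\mathcal G_{[0,T/4]}\vee\mathcal G_{[T/4,T/2]}\vee\mathcal G_{[T/2,T]}\supset\mathcal G_T.$$
The three pieces of path become independent, and the conditional law of each depends only on its own $\sigma$-field. So we can apply (25) to each factor.

Divide $[0,T]$ into $\nu$ equal blocks, with $\nu$ a multiple of four. Let $G^i(g)$ be $T^{-1/2}$ times the integral of $g(X_t)-\int gf$ over the $i$th block. It remains to approximate, for trigonometric polynomials $g$ and $g'$,
$$\mathbf E\Big(\sum_{i\le\nu/4}G^i(g)\sum_{j>\nu/2}G^j(g')\,\Big|\,\mathcal G_T\Big). \tag{26}$$

*Step 4: the blocks are asymptotically exchangeable given $\mathcal G_T$.* Let $\mathbf G=(G^i(g),G^i(g'))_{i\le\nu}$. Let $\mathbf G'$ be obtained from it by transposing two blocks $[a_1,b_1]$ and $[a_2,b_2]$, with $b_1\le a_2$. For fixed $\ell$ put
$$\mathcal D=[a_1,a_1+\ell]\times[b_1-2\ell,b_1-\ell]\times[a_2,a_2+\ell]\times[b_2-\ell,b_2].$$
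Let $\mathcal D'$ be its image under the volume-preserving map $(s,t,u,v)\mapsto(s,t',u',v)$ of (E). For large $T$, the four times are at least $\ell$ apart on both sets. Define
$$\beta=\ell^{-4}\int_{\mathcal D}\frac{q_\delta(X_s-X_u)\,q_\delta(X_t-X_v)}{f(X_s)f(X_t)}\,ds\,dt\,du\,dv,$$
and define $\beta'$ likewise with $\mathcal D'$.

Both $\beta$ and $\beta'$ tend to one in $L^2$ as $\ell\to\infty$, uniformly in $\delta$ and large $T$. Indeed, the integrand has mean one if the four points are independent with density $f$. So the means tend to one, by (2).

For the second moments, cut the domain by $O(\ell^4)$ unit cubes. If the eight time intervals belonging to two cubes are at least $\ell^{1/2}$ apart, (2) shows that the pair contributes $1+o(1)$ times the product of the volumes. There are $O(\ell^{15/2})$ other pairs. Each contributes at most $C$, by (2) and (15).

On $\mathcal D$, the exchange (E) turns $\mathbf G$ into $\mathbf G'+O(\ell T^{-1/2})$. Hence, for continuous $F(\omega_T)$ with $|F|\le1$ and bounded Lipschitz $\varphi$,
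$$\limsup_{\delta\to0}|\mathbf EF\varphi(\mathbf G')\beta-\mathbf EF\varphi(\mathbf G)\beta'|\le C\ell T^{-1/2}.$$
Taking the supremum over $F$, and letting $T\to\infty$ and then $\ell\to\infty$, we obtain
$$\mathbf E\{\varphi(\mathbf G)-\varphi(\mathbf G')\mid\mathcal G_T\}\to0\quad\text{in }L^1.$$
The fourth moments of $\mathbf G$ are bounded. So $\mathbf E\{G^i(g)G^j(g')\mid\mathcal G_T\}$ is the same for all $i\ne j$, up to $o(1)$ in $L^1$.

Summing over all $i\ne j$, we find that (26) equals
$$\frac{\nu}{8(\nu-1)}\Big[G_T(g)G_T(g')-\mathbf E\Big\{\sum_iG^i(g)G^i(g')\,\Big|\,\mathcal G_T\Big\}\Big]+o(1).$$
By (4) and the martingale central limit theorem, the block statistics are asymptotically independent and Gaussian, each with $1/\nu$ times the limiting covariance of $G_T$. So the last sum is eventually within $C\nu^{-1/2}$ in $L^1$ of the limiting covariance of $G_T(g)$ and $G_T(g')$.

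The expression (26) does not depend on $\nu$. Taking $\nu$ large, we see that it is approximated in $L^1$ by a quadratic polynomial in $G_T$. This proves (b). □
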